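# THOMPSON SAMPLING LEAVES THE EDGE AT HORIZON EIGHTEEN: A PROOF WITHOUT CERTIFICATE TREES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Run Thompson sampling with uniform priors on two Bernoulli arms with means $q\le p$. Korea Superintelligence Labs showed that a worst-case instance lies on the edge $q=0$ at every horizon $T\le17$, and that none does at $T=18$. Their proof uses a checker for two-variable Bernstein certificates and subdivision trees found by search. (i) We reduce the full theorem, by three short lemmas, to one fixed calculation with polynomials in one variable, and print the entire program. (ii) We prove by hand that the worst case lies on the edge for $T\le5$, and that the corner $(1,0)$ first ceases to be a worst case at $T=5$. (iii) We prove by hand that no worst case lies on the edge for $T\ge10^5$. The exact threshold 18 still needs a computer, and we have not executed the program. We show that its assertions follow from the machine-checked computations reported in the earlier paper.

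## 1. Introduction

**The algorithm.** Suppose arm 1 has so far given $a$ successes and $b$ failures, and arm 2 has given $c$ successes and $d$ failures. Thompson sampling [8], in the form of [1, Algorithm 1], takes independent samples $\theta_1\sim\mathrm{Beta}(a+1,b+1)$ and $\theta_2\sim\mathrm{Beta}(c+1,d+1)$ and plays the arm with the larger one.

**The quantity.** The means $(p,q)$ range over the triangle $\Omega=\{0\le q\le p\le1\}$, whose side $q=0$ we call *the edge*. If $N_2(T)$ counts the plays of arm 2 in $T$ rounds, the regret and its worst case are
$$R_T(p,q)=(p-q)\,\mathbb E[N_2(T)],\qquad W_T=\max_\Omega R_T .$$

**What is in print.** Agrawal and Goyal [1] prove $W_T=O(\sqrt{T\ln T})$. Lower bounds of order $\sqrt T$ hold for every algorithm [2, §3.3]. The closest work is [6], which contains the only proof we know of the following theorem (Theorems 4.1–4.3 there).

**Main Theorem.** *If $1\le T\le17$, $(p,q)\in\Omega$ and $q<1$, then*
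$$R_T(p,q)\le R_T\Big(\frac{p-q}{1-q},\,0\Big).$$
*On the other hand, $R_{18}(r,0)<R_{18}(29/50,1/100)$ for all $r\in[0,1]$. Thus 18 is the first horizon at which no worst case lies on the edge.*

The state weights, the coordinate $(p-q)/(1-q)$ and the witness $(29/50,1/100)$ used below are taken from [6].

**Results.**

(i) *The threshold.* The Main Theorem follows from the finite check of Proposition 4.1, which is written out in Appendix A.

(ii) *Small horizons.* For $T\le5$ we have $R_T(p,q)\le R_T(p-q,0)$ (Theorem 3.1). This gives the corner theorem of [6] without a computer (Corollary 3.2).

(iii) *Large horizons.* For $T\ge10^5$ no worst case lies on the edge (Theorem 5.2).

This falls short of a computer-free proof. By hand we show only that the first departure from the edge occurs between horizons 6 and $10^5$. Result (i) reduces the apparatus of [6] but not the amount of arithmetic. It is independent of [6] only once the program has been run (Section 6).

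**Method.** We write the regret as a binomial average of one-variable polynomials and compare each with the regret on the edge. The comparison is the classical Bernstein sign test [3], which also underlies [6]. We apply it on the same four intervals at every horizon, so there is no tree to find and no recursive checker to prove sound. At $T=18$ we replace the certificate by function values and Taylor's formula, as in Rivlin [7]. The required bound on the second derivative comes from the probabilistic meaning of regret.

## 2. Preliminaries

2.1. **The choice of arm is a hypergeometric tail.** Call $s=(a,b,c,d)$ a *state* of *level* $|s|=a+b+c+d$. Let $\rho(s)$ be the probability of playing arm 2 in state $s$. Formulas of the following kind go back to Thompson [8]; see also [4].

**Lemma 2.1.** *For every state,*
$$\rho(s)=\binom{|s|+2}{a+c+1}^{-1}\sum_{j=0}^{c}\binom{c+d+1}{j}\binom{a+b+1}{a+c+1-j}.\tag{1}$$

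*Proof.* Take $\theta_1$ to be the $(a+1)$-th smallest of $a+b+1$ independent uniform points, and $\theta_2$ the $(c+1)$-th smallest of $c+d+1$ others. The lowest $a+c+1$ of all the points form a uniformly random subset, and they include exactly one of $\theta_1,\theta_2$. They include $\theta_1$ precisely when at most $c$ of them come from the second sample. □

2.2. **The regret is a binomial average.** Define weights level by level, starting from $w(0,0,0,0)=1$. A state $s$ passes $w(s)(1-\rho(s))$ to each of the two states obtained by increasing $a$ or $b$ by one. It passes $w(s)\rho(s)$ to each of the two obtained by increasing $c$ or $d$ by one.

By induction, the algorithm visits $s$ with probability $w(s)p^a(1-p)^bq^c(1-q)^d$. Hence the probability $m_t$ of playing arm 2 in round $t+1$ satisfies
$$m_t(p,q)=\sum_{|s|=t}w(s)\rho(s)\,p^a(1-p)^bq^c(1-q)^d,\qquad R_{t+1}=R_t+(p-q)m_t.\tag{2}$$

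Define polynomials $G_T(u,z)=\sum_kE_{T,k}(u)z^k$, of total degree at most $T$, by $G_0=0$ and
$$G_{T+1}=(1+z)G_T+u\sum_{|s|=T}w(s)\rho(s)\,(u+z)^a(1-u)^bz^c.\tag{3}$$

**Lemma 2.2.** *Let $(p,q)\in\Omega$ with $q<1$, and put $u=(p-q)/(1-q)$. Then*
$$R_T(p,q)=\sum_{k=0}^TE_{T,k}(u)\,q^k(1-q)^{T-k}.\tag{4}$$
*In particular $E_{T,0}(u)=R_T(u,0)$.*

*Proof.* Put $z=q/(1-q)$. Division by $1-q$ turns $p-q,\ p,\ 1-p,\ q,\ 1$ into $u,\ u+z,\ 1-u,\ z,\ 1+z$, respectively. By (2), the sequence $R_T/(1-q)^T$ therefore satisfies (3). □

2.3. **A grid controls the maximum on the edge.**

**Lemma 2.3.** *For integers $T\ge2$ and $n\ge1$,*
$$\max_{0\le u\le1}R_T(u,0)\le\max_{0\le j\le n}R_T(j/n,0)+\frac{T^3}{4n^2}.$$

*Proof.* Let $X_t\sim\mathrm{Bernoulli}(u)$ be the reward that arm 1 would give in round $t$. It is independent of the choice made in that round. So $h(u)=R_T(u,0)$ is the expected number of rounds in which $X_t=1$ and arm 2 is played.

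Given $\sum_tX_t=i$, the sequence $(X_t)$ is uniformly distributed. The conditional expectation $r_i\in[0,T]$ of that number of rounds therefore does not depend on $u$. Thus $h(u)=\sum_ir_i\binom Tiu^i(1-u)^{T-i}$, and on $[0,1]$
$$h''(u)=T(T-1)\sum_{i=0}^{T-2}(r_{i+2}-2r_{i+1}+r_i)\binom{T-2}{i}u^i(1-u)^{T-2-i}\ge-2T^3 .$$
A maximiser at an endpoint is a grid point. At an interior maximiser $h'=0$, and some grid point lies within $1/(2n)$ of it. Taylor's formula gives the claim. □

## 3. Horizons up to five need no computer

**Theorem 3.1.** *For $1\le T\le5$ and $(p,q)\in\Omega$, we have $R_T(p,q)\le R_T(p-q,0)$.*

*Proof.* Exchanging the arms preserves $w$ and replaces $\rho$ by $1-\rho$. It is therefore enough to list the states with $a+b\ge c+d$. Formula (1) and the rule for $w$ give the following table. Within each row, $a$ decreases from $a+b$ to 0.

| level | $(c,d)$ | $w$ | $\rho$ |
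|---|---|---|---|
| 1 | (0,0) | 1/2, 1/2 | 1/3, 2/3 |
| 2 | (0,0) | 1/3, 1/2, 1/6 | 1/4, 1/2, 3/4 |
| 2 | (1,0) | 1/3, 1/2 | 1/2, 5/6 |
| 2 | (0,1) | 1/2, 2/3 | 1/6, 1/2 |
| 3 | (0,0) | 1/4, 1/2, 7/24, 1/24 | 1/5, 2/5, 3/5, 4/5 |
| 3 | (1,0) | 1/4, 1/2, 5/24 | 2/5, 7/10, 9/10 |
| 3 | (0,1) | 1/2, 1, 11/24 | 1/10, 3/10, 3/5 |
| 4 | (0,0) | 1/5, 1/2, 5/12, 1/8, 1/120 | 1/6, 1/3, 1/2, 2/3, 5/6 |
| 4 | (1,0) | 1/5, 1/2, 83/240, 13/240 | 1/3, 3/5, 4/5, 14/15 |
| 4 | (0,1) | 1/2, 27/20, 127/120, 13/60 | 1/15, 1/5, 2/5, 2/3 |
| 4 | (2,0) | 1/5, 1/2, 19/80 | 1/2, 4/5, 19/20 |
| 4 | (1,1) | 1/2, 13/10, 61/80 | 1/5, 1/2, 4/5 |
| 4 | (0,2) | 19/80, 61/80, 11/20 | 1/20, 1/5, 1/2 |

The same symmetry gives $m_t(p,q)+m_t(q,p)=1$. So $\frac12-m_t$ is $\Delta=p-q$ times a polynomial in $\sigma=p+q$ and $\pi=pq$. Expanding (2), we find that for $t=0,\dots,4$ this polynomial is
$$0,\qquad\frac16,\qquad\frac{6+\sigma}{24},\qquad\frac{81+6\sigma+2\sigma^2+19\pi}{240},$$
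$$\frac{6056+129\sigma-208\sigma^2+20\sigma^3+2614\pi+672\sigma\pi}{14400}.$$
Summing gives $R_T=T\Delta/2-\Delta^2Q_T(\sigma,\pi)$, where
$$Q_1=0,\qquad Q_2=\frac16,\qquad Q_3=\frac{10+\sigma}{24},\qquad Q_4=\frac{181+16\sigma+2\sigma^2+19\pi}{240},$$
$$Q_5=\frac{16916+1089\sigma-88\sigma^2+20\sigma^3+3754\pi+672\sigma\pi}{14400}.$$
Each $Q_T$ is nondecreasing in both variables for $0\le\sigma\le2$ and $\pi\ge0$. For $Q_5$ this holds because $1089-176\sigma>0$. Since $\sigma\ge\Delta$, we get $Q_T(\sigma,\pi)\ge Q_T(\Delta,0)$, which is the claim. □

**Corollary 3.2.** *The corner $(1,0)$ is a worst case for $T=1,2,3,4$, where $W_T=\frac12,\frac56,\frac{25}{24},\frac{281}{240}$. It is not a worst case for $T=5$.*

*Proof.* For $T=1,\dots,5$, the derivative of $R_T(u,0)=Tu/2-u^2Q_T(u,0)$ at $u=1$ is
$$\tfrac12,\quad\tfrac23,\quad\tfrac{13}{24},\quad\tfrac{31}{120},\quad-\tfrac{847}{14400}.$$
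For $T\le4$ the coefficients of $Q_T$ are nonnegative, so $R_T(u,0)$ is concave and hence increasing on $[0,1]$. Theorem 3.1 then gives $W_T=R_T(1,0)$. For $T=5$ the negative derivative excludes the corner. □

## 4. The departure at eighteen reduces to one fixed calculation

Put $f_{T,k}=\binom TkE_{T,0}-E_{T,k}$. This is a polynomial in $u$ of degree at most $T$.

**Proposition 4.1** (the finite check).

(a) *For $1\le T\le17$, $0\le k\le T$ and $j=0,1,2,3$, the following polynomial in $v$ has nonnegative coefficients:*
$$(1+v)^T\,f_{T,k}\Big(\frac j4+\frac1{4(1+v)}\Big).\tag{5}$$

(b) *$R_{18}(j/4000,0)<1.9763$ for $j=0,\dots,4000$.*

(c) *$R_{18}(29/50,1/100)>1.9764$.*

By (1), (3) and (4), each part is a finite list of comparisons between explicit rational numbers. The program in Appendix A makes exactly these comparisons. Section 6 describes the status of this step.

*Proof of the Main Theorem from Proposition 4.1.* Let $T\le17$. As $v$ runs over $[0,\infty)$, the argument of $f_{T,k}$ in (5) runs over $(j/4,(j+1)/4]$. Part (a) and continuity give $f_{T,k}\ge0$ on $[0,1]$. By Lemma 2.2,
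$$R_T(p,q)\le E_{T,0}(u)\sum_{k=0}^T\binom Tkq^k(1-q)^{T-k}=R_T(u,0).$$
The only instance with $q=1$ has regret 0, so a worst case lies on the edge.

For $T=18$, Lemma 2.3 and parts (b) and (c) give
$$\max_{0\le r\le 1}R_{18}(r,0)<1.9763+\frac{18^3}{4\cdot4000^2}<1.9764<R_{18}\Big(\frac{29}{50},\frac1{100}\Big).\qquad\square$$

## 5. The worst case is off the edge at all large horizons

Nothing in this section uses Proposition 4.1.

**Lemma 5.1.** *For every $T\ge1$ and $u\in[0,1]$, we have $R_T(u,0)\le5+5.5\ln(1+T/6)$.*

*Proof.* We may assume $u>0$. Put $\eta=u/5$ and $y=\eta/(1+\eta)\le1/6$. We split the plays of arm 2 according to whether $\theta_2>y$.

Let $K_t$ count the plays of arm 2 with $\theta_2>y$ in the first $t$ rounds. On the edge $c=0$ and $d\ge K_t$. The next sample $\theta_2$ therefore exceeds $y$ with conditional probability $(1-y)^{d+1}\le(1+\eta)^{-K_t-1}$. It follows that $\mathbb E(1+\eta)^{K_t}$ grows by at most $y$ in each round. Jensen's inequality and $\ln(1+\eta)\ge u\ln(6/5)>u/5.5$ give
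$$u\,\mathbb EK_T\le5.5\ln(1+T/6).$$

For the other plays we use the odds comparison of Agrawal and Goyal [1, Lemma 1]. In a given state put $O(a,b)=\mathbb P[\theta_1\le y]/\mathbb P[\theta_1>y]$. By independence,
$$\mathbb P[\theta_1<\theta_2\le y]\le O(a,b)\,\mathbb P[\theta_2\le y<\theta_1]\le O(a,b)\,\mathbb P[\text{arm 1 is played}].$$
Arm 1 is played at most once with any given value of $k=a+b$. So the expected number of these other plays is at most $\sum_{k\ge0}\mathbb E\,O(S_k,k-S_k)$, where $S_k\sim\mathrm{Bin}(k,u)$.

The event $\theta_1\le y$ says that more than $a$ of $k+1$ uniform points lie below $y$, and $\mathbb P[\theta_1>y]\ge(1-y)^{k+1}$. Hence
$$O(a,b)\le\sum_{j>a}\binom{k+1}j\eta^j\le2^{-a-1}(1+2\eta)^{k+1}.$$
Since $\mathbb E\,2^{-S_k}=(1-u/2)^k$, the sum over $k$ is at most
$$\frac{1+2\eta}{2\,[1-(1+2\eta)(1-u/2)]}=\frac{5+2u}{u(1+2u)}\le\frac5u .$$
Multiply by $u$ and add the two contributions. □

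**Theorem 5.2.** *For $T\ge10^5$, no worst case lies on the edge.*

*Proof.* We use the standard two-point testing argument on the symmetric instance $p=(1+\Delta)/2$, $q=(1-\Delta)/2$. See [5] for a finer study of this instance.

Let $P$ and $P'$ be the laws of the first $t$ actions and rewards under $(p,q)$ and $(q,p)$. Each round multiplies the affinity $A=\sum\sqrt{PP'}$ by $2\sqrt{pq}$, so $A^2=(1-\Delta^2)^t$. By Cauchy–Schwarz, the total variation distance is at most $\sqrt{1-A^2}\le\Delta\sqrt t$.

Since $m_t(q,p)=1-m_t(p,q)$, this gives $m_t(p,q)\ge(1-\Delta\sqrt t)/2$. Summing over $t<T$ and taking $\Delta=3/(4\sqrt T)$, we obtain
$$W_T\ge\frac{\Delta T}2-\frac{\Delta^2T^{3/2}}3=\frac3{16}\sqrt T .$$
At $T=10^5$ this exceeds 59, while the bound of Lemma 5.1 is below 59. The difference increases from there on, because $3/(32\sqrt T)>5.5/T$. □

## 6. Verification

Sections 2, 3 and 5 and the deduction in Section 4 are proved by hand. Proposition 4.1 is the only machine step, and a run of Appendix A decides it in exact arithmetic with no input. **We have not carried out that run.** Our grounds for asserting the proposition are the Lean-checked computations reported in [6], which imply it as follows.

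For (a), Lemma 2.2 gives
$$R_T(u,0)-R_T(q+(1-q)u,q)=\sum_{k=0}^Tf_{T,k}(u)\,q^k(1-q)^{T-k}.$$
Up to positive factors, the coefficients of (5) are thus the Bernstein coefficients of the left side, in bidegree $(T,T)$, on the strip $[j/4,(j+1)/4]\times[0,1]$. The proof of [6, Theorem 4.1] reports nonnegative Bernstein coefficients after at most two bisections of the $u$-axis. Each of our strips lies inside one of the resulting pieces. Restriction to a subinterval replaces Bernstein coefficients by convex combinations of them, so (a) follows.

Parts (b) and (c) follow from the bound $R_{18}(r,0)\le1.976266$ and the value $R_{18}(29/50,1/100)=1.97644\ldots$ in the proof of [6, Theorem 4.2].

This comparison is not an independent confirmation of those computations. A reader who runs the program does not need it.

## 7. Questions

(1) Is $R_{18}(u,0)$ concave on $[0,1]$? If so, a single tangent line would replace the grid.

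(2) For $T\le17$, is there a direct argument that $f_{T,1}\ge0$ implies $f_{T,k}\ge0$ for every $k$? By (3), part (a) of the check would then involve only states with $c\le1$.

## Appendix A. The program

The program uses only the standard library of Python 3.8 or later. After step $T$, the entry `E[k, i]` is the coefficient of $u^i$ in $E_{T,k}$. The list `g` holds the coefficients $g_l$ of $x\mapsto f_{T,k}((j+x)/4)$, so (5) equals $\sum_lg_l(1+v)^{T-l}$. The witness $(29/50,1/100)$ has $u=19/33$.

```python
from collections import Counter
from fractions import Fraction as Fr
from math import comb

w, E = {(0, 0, 0, 0): Fr(1)}, Counter()
for T in range(1, 19):
    w1, E1 = Counter(), Counter()
    for (k, i), x in E.items():                   # multiply by 1+z
        E1[k, i] += x; E1[k+1, i] += x
    for (a, b, c, d), x in w.items():             # states of level T-1
        top = sum(comb(c+d+1, j) * comb(a+b+1, a+c+1-j) for j in range(c+1))
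        y = x * Fr(top, comb(T+1, a+c+1))         # w(s) rho(s)
        w1[a+1, b, c, d] += x-y; w1[a, b+1, c, d] += x-y
        w1[a, b, c+1, d] += y;   w1[a, b, c, d+1] += y
        for i in range(a+1):
            for j in range(b+1):
                E1[a+c-i, i+j+1] += y * ((-1)**j * comb(a, i) * comb(b, j))
    w, E, I = w1, E1, range(T+1)
    if T <= 17:                                   # part (a)
        for k in I:
            f = [comb(T, k) * E[0, i] - E[k, i] for i in I]
            for j in range(4):
                g = [sum(f[i] * comb(i, l) * Fr(j**(i-l), 4**i)
                         for i in I[l:]) for l in I]
                assert all(sum(g[l] * comb(T-l, n) for l in I) >= 0 for n in I)

for j in range(4001):                             # part (b)
    assert sum(E[0, i] * Fr(j, 4000)**i for i in range(19)) < Fr("1.9763")

u, q = Fr(19, 33), Fr(1, 100)                     # part (c)
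assert sum(x * u**i * q**k * (1-q)**(18-k)
           for (k, i), x in E.items()) > Fr("1.9764")
```
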